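# Adversarial Training of Two-Layer ReLU Networks Is Undecidable and Has No Finite Convex Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a wide two-layer ReLU network with weight decay is equivalent to a finite convex program. So is $\ell_2$ adversarial training of a two-layer network with quadratic activations. For adversarial training of ReLU networks, the known convex programs give only bounds. We prove that no exact linear, second-order cone, semidefinite or other finite semialgebraic reformulation exists. For each of the $\ell_1$, $\ell_2$ and $\ell_\infty$ attack models, it is undecidable whether some two-layer ReLU network reaches a given value of the regularized adversarial hinge loss. This holds in a fixed dimension and with a fixed number of examples. The optimal value can be transcendental on rational data, and it need not be attained at any width. When it is attained, the necessary width has no computable bound. We also show that accuracy $\varepsilon$ can require $\varepsilon^{-\Omega(1)}$ neurons, and that computing the optimal value to a prescribed number of digits is #P-hard in fixed dimension. All of these results come from one construction, in which the neurons of an optimal network list the configurations of a Turing machine.

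## 1 Introduction

Small perturbations of the input can change the prediction of a neural network (Goodfellow et al., 2014). The usual defense is adversarial training, which minimizes the worst loss in a ball around each example (Madry et al., 2018). In practice both the minimization and the maximization are carried out by local methods, without a guarantee of optimality.

For standard training, convexity supplies such a guarantee. Pilanci and Ergen (2020) showed that training a wide two-layer ReLU network with weight decay is a finite convex program, and that $n+1$ neurons suffice for $n$ examples. Kuelbs, Lall and Pilanci (2024) found an exact semidefinite program (SDP) for $\ell_2$ adversarial training with quadratic activations. For ReLU activations they use the convex program of Bai et al. (2022a,b), which gives an upper bound. This leaves open whether adversarial training of ReLU networks has an exact finite convex reformulation, even one of enormous size. We show that it does not.

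Earlier hardness results do not settle this question. Training a ReLU network of prescribed size is $\exists\mathbb R$-complete (Bertschinger et al., 2022) and NP-hard in fixed dimension (Froese and Hertrich, 2023). The wide regularized problem is hard to approximate when the dimension grows (Wang and Pilanci, 2023). Robust training is NP-hard for quadratic classifiers under $\ell_\infty$ attacks (Awasthi et al., 2019) and $\Sigma_2^P$-hard for prescribed ReLU architectures (Marro and Lombardi, 2023). All of these problems are decidable, so their hardness is compatible with large exact programs. Hankala et al. (2023) prove undecidability of training, but with sinusoidal activations. To our knowledge, no undecidability result was known for training ReLU networks on a finite rational dataset.

### 1.1 Contributions

We prove (1) that adversarial training simulates any branching Turing machine, with an exact formula for the optimal value. From this we deduce (2) that the training problem is undecidable and has no computable width requirement, and (3) that it has no finite semialgebraic reformulation. We then prove (4) lower bounds for approximate training. They show that the polynomial dependence on $1/\varepsilon$ obtained by discretization cannot be made polylogarithmic.

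### 1.2 Paper Organization & Notation

Section 2 recalls the known convex reformulations. Section 3 states the main result (Theorem 3.1) and derives its consequences. Section 4 treats approximate solutions, and Section 5 concludes. Appendix A proves the main result, using two lemmas from Appendix B. Appendix C proves the width lower bound for approximate solutions.

**Notation:** We write $(a)_+=\max\{a,0\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, and $\operatorname{dist}$ is Euclidean distance. The closed $\ell_p$ ball is $B(x,r)$. *Homogeneous* means positively homogeneous of degree one. Two nonzero vectors are *parallel* if they span the same line.

## 2 Known Convex Reformulations for Two-Layer Networks

We use the ReLU model, loss and regularizer of Kuelbs et al. (2024). A network is $f(z)=\sum_{j=1}^m\alpha_j(u_j^Tz)_+$. Given examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, a radius $r$ and $\beta>0$, the objective is

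$$
J=\frac1n\sum_{i=1}^n\ \max_{\|\Delta\|_p\le r}\big(1-y_if(x_i+\Delta)\big)_+ +\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\alpha_j^2\big). \tag{1}
$$

Let $\mathrm{OPT}$ be the infimum of $J$ over all widths $m$ and all weights.

### 2.1 Standard Training

**Theorem 2.1 (Pilanci and Ergen, 2020).** *For $r=0$, $\mathrm{OPT}$ is the value of a second-order cone program whose size is polynomial in $n$ for fixed $d$. It is attained with at most $n+1$ neurons.*

If both $d$ and $n$ are fixed, as they will be below, standard training is thus a convex program of constant size.

### 2.2 Adversarial Training

**Theorem 2.2 (Kuelbs et al., 2024).** *Take $p=2$. Replace the ReLU in (1) by a quadratic polynomial, require $\|u_j\|=1$, and use the regularizer $\beta\sum_j|\alpha_j|$. Then the optimal value is that of an SDP of polynomial size, and it is attained with at most $2(d+1)$ neurons.*

The ReLU program of Bai et al. (2022a,b) requires each neuron to keep one activation pattern throughout each ball $B(x_i,r)$. The network is then linear on each ball, and the inner maximum has a closed form. The program optimizes over this subclass of networks, so its value is an upper bound on $\mathrm{OPT}$. Our results concern the unrestricted problem, in which the kinks of neurons may cross the balls.

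## 3 Exact Adversarial Training for ReLU Networks

In Subsection 3.1 we state the simulation theorem. In Subsection 3.2 we apply it to particular machines.

### 3.1 Simulating a Machine

A *branching machine* has finitely many states and two stacks. Each stack is an infinite binary sequence with finitely many ones. A *rule* consists of a state and the two top bits, and it has zero, one or two successors. Each successor pops both top bits, pushes a fixed word on each stack, and enters a fixed state. Some rules are *marked*. Two stacks simulate a tape, so this model includes deterministic and nondeterministic Turing machines.

On input $\omega$, the machine starts with $\omega00\cdots$ on the first stack and zeros on the second. Following all successors gives a computation tree. Let $T(\omega)\le\infty$ be the number of distinct configurations in the tree, and put

$$
Z_\theta(\omega)=\sum_{\text{nodes whose rule is marked}}\theta^{\text{depth of the node}} .
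$$

**Theorem 3.1 (Main result).** *Fix $p\in\{1,2,\infty\}$ and a branching machine. There are integers $d,n$, positive rationals $r,\beta,\kappa$, a number $\theta\in\{\frac14,\frac15,\dots\}$, and a polynomial-time map from inputs $\omega$ to datasets of $n$ labeled points in $\mathbb Q^d$, such that:*

1. $\mathrm{OPT}=1-\frac1n+\kappa Z_\theta(\omega)$.
2. *Some network attains $\mathrm{OPT}$ if and only if $T(\omega)<\infty$. Every such network has at least $T(\omega)$ neurons.*

The proof is in Appendix A. It gives both conclusions for every $p\in[1,\infty]$ if real data are allowed.

The idea is as follows. One adversarial example can force an optimal network to be constant on a whole disc. The kinks that cross the disc must then cancel, so each neuron involved needs a partner of the opposite sign. With discs in three directions, we arrange that a neuron encoding a configuration forces neurons encoding its successors. Their weights decay geometrically, so an infinite computation has finite cost. The main work is to show that finitely many equal balls and ordinary weight decay make this network exactly optimal.

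We borrow the encoding of machines by piecewise affine maps from Moore (1990) and Koiran et al. (1994). The flow of weight along the computation, and its dual potential, follow the linear programming view of discounted dynamic programming (d'Epenoux, 1963). Dual certificates for wide networks, and the representation of smooth functions by ReLUs, appear in Bach (2017) and Pilanci and Ergen (2020).

### 3.2 Consequences

**Corollary 3.2.** *For each $p\in\{1,2,\infty\}$, each of the following holds on rational datasets for some fixed $d,n,r,\beta$.*

1. *Deciding whether some network has $J\le1-1/n$ is complete for the recursively enumerable (r.e.) sets. Deciding whether a minimizer exists is also undecidable.*
2. *No computable function of the data bounds the least width of a minimizer, even among datasets that have one.*
3. *Deciding whether $\mathrm{OPT}\le1-1/n$ is complete for the co-r.e. sets.*

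**Proof:** Take a deterministic universal machine with a step counter, so that no configuration repeats. If no rule is marked, then $\mathrm{OPT}=1-1/n$, and this value is attained exactly when the machine halts. For each fixed width, the question in part 1 is decidable by Tarski (1951), so the problem is r.e. A computable bound on the width would bound the running time of every halting computation, which proves part 2.

For part 3, mark the halting rules. Then $\mathrm{OPT}\le1-1/n$ exactly when the machine runs forever. The problem is co-r.e. because $\mathrm{OPT}$ can be approximated to any accuracy (Proposition 4.1). ∎

Call an optimization problem a *finite semialgebraic program* if it has finitely many real variables, and its feasible set and objective are semialgebraic with algebraic coefficients. This covers linear, second-order cone, semidefinite, copositive and polynomial programs with algebraic data.

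**Corollary 3.3.** *For each $p\in\{1,2,\infty\}$ there is a rational instance of (1) for which $\mathrm{OPT}$ is transcendental. No finite semialgebraic program, of any size, has this optimal value.*

**Proof:** Take a deterministic machine that uses a marked rule exactly at times $t_1<t_2<\cdots$, where $t_{k+1}/t_k\to\infty$. Then $Z_\theta=\sum_k\theta^{t_k}$ is a Liouville number. By quantifier elimination, the value of a finite semialgebraic program is algebraic or infinite. ∎

## 4 Approximate Solutions

### 4.1 Discretization

The following elementary bound serves as a benchmark.

**Proposition 4.1.** *Suppose that every point of every ball $B(x_i,r)$ has Euclidean norm at most $R$, where $R\ge1$. A linear program of size $n\,(2+R/(\beta\varepsilon))^{O(d)}$ yields a network with $J\le\mathrm{OPT}+\varepsilon$. Its value is within $\varepsilon$ of $\mathrm{OPT}$.*

**Proof:** Take rational $\delta$-nets $\Theta$ of the Euclidean unit ball and $\Theta_i$ of $B(x_i,r)$. Minimize $\frac1n\sum_it_i+\beta\sum_{v\in\Theta}|a_v|$ subject to

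$$
t_i\ge0,\qquad t_i\ge1-y_i\sum_{v\in\Theta}a_v(v^Tz)_+\quad(z\in\Theta_i).
$$

The zero network has $J=1$, so only networks with $\sum_j|\alpha_j|\|u_j\|\le1/\beta$ matter. Rounding their directions to $\Theta$ shows that the program has value at most $\mathrm{OPT}+R\delta/\beta$. Its solution defines a $1/\beta$-Lipschitz network. After balancing the two layers, the objective (1) of that network exceeds the program's value by at most $\delta/\beta$. Take $\delta=\beta\varepsilon/(R+1)$. ∎

### 4.2 Lower Bounds

**Theorem 4.2.** *Let $p\in\{1,2,\infty\}$.*

1. *For some fixed $d,n,r,\beta$, it is #P-hard to approximate $\mathrm{OPT}$ within $\varepsilon$ when $\varepsilon$ is given in binary.*
2. *There are a rational instance and constants $a,c>0$ such that every network of width $m\ge1$ has $J\ge\mathrm{OPT}+c\,m^{-a}$.*

**Proof:** For part 1, let the machine guess an assignment to an input formula. It evaluates the formula in a number of steps independent of the assignment, and it ends with a marked rule if the formula is satisfied. All leaves have the same polynomial depth $D$, which can be found by running one branch. Thus $Z_\theta$ is $\theta^D$ times the number of satisfying assignments. Accuracy $\kappa\theta^D/3$ determines that number. Part 2 is proved in Appendix C. ∎

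Part 2 needs no complexity assumption. On one fixed dataset, any algorithm that writes down an $\varepsilon$-optimal network takes time $\varepsilon^{-\Omega(1)}$.

## 5 Conclusion

Exact finite convex reformulations exist for ReLU networks without an adversary, and for quadratic networks with an $\ell_2$ adversary. They do not exist for ReLU networks with an adversary. Finite convex programs for that problem must accept an error, restrict the networks, or restrict the data.

Our datasets are constructed for the purpose, and their dimension is a large constant. The results make no claim about typical data. The proof treats the hinge loss and the bias-free model (1). Other losses, networks with biases, and the smallest dimension in which undecidability occurs remain open.

## Appendix A: Proof of the Main Theorem

Subsections A.1–A.3 set up duality and encode the machine as a network. Subsection A.4 builds a dual certificate, and A.5 places the data so that its bound is reached. Subsection A.6 describes the minimizers.

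All constants depend only on the machine and on $p$. They are built into the reduction, so we need not compute them. We use three published results.

**Theorem A.1 (Schneider, 2014, Section 3.5).** *Let $\psi$ be an even $C^k$ function on the unit sphere of $\mathbb R^D$, where $k\ge D+2$ is even. There is a unique even continuous $g$ on the sphere with $\psi(w)=\int|w^T\zeta|\,g(\zeta)\,d\zeta$.*

**Theorem A.2 (Hoffman, 1952).** *For a polyhedral cone $P=\{w:a_l^Tw\le0\ \forall l\}$, there is $C$ with $\operatorname{dist}(w,P)\le C\sum_l(a_l^Tw)_+$ for all $w$.*

**Theorem A.3 (Meyer; see Serre, 1973, Chapter IV).** *A nondegenerate indefinite rational quadratic form in at least five variables has a nonzero rational zero.*

Projection from that zero shows that rational zeros are dense among the real zeros.

### A.1 Certificates

We take $\beta=1/n$. Balancing the two layers minimizes the regularizer. So we may write

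$$
f(z)=\sum_js_j(u_j^Tz)_+,\quad s_j=\pm1,\qquad nJ(f)=\sum_i\ell_i(f)+\sum_j\|u_j\|,
$$

where $\ell_i$ is the adversarial loss of example $i$. These formulas also make sense for infinite sums with $\sum_j\|u_j\|<\infty$. Truncation shows that such sums satisfy $J\ge\mathrm{OPT}$.

Give example $i$ a measure $\nu_i$ on its ball, of mass $\lambda_i\le1$. Put $\Phi(u)=\sum_iy_i\int(u^Tz)_+\,d\nu_i(z)$. Exchanging sums gives

$$
nJ(f)=\sum_i\lambda_i+\sum_i\Big[\ell_i(f)-\int(1-y_if)\,d\nu_i\Big]+\sum_j\big[\|u_j\|-s_j\Phi(u_j)\big]. \tag{2}
$$

The brackets in the first sum are nonnegative. So are those in the second if $|\Phi(u)|\le\|u\|$ for all $u$. In that case, if every bracket vanishes for some possibly infinite $f$, then $n\,\mathrm{OPT}=\sum_i\lambda_i$.

We construct $\Phi$ first and choose the balls afterwards. An *atom* $(z,y)$ is a unit point mass at $z$ with label $y$. It contributes $y(u^Tz)_+$ to $\Phi$. Since $(a)_+-(-a)_+=a$, the function $\Phi$ is even exactly when the *signed barycenter* $\sum_iy_i\int z\,d\nu_i$ is zero.

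### A.2 Encoding the machine

Represent a stack $\sigma_1\sigma_2\cdots$ by $\sum_i2\sigma_i3^{-i}$. Represent a configuration by $\xi=(1,q,a_1,a_2)\in\mathbb R^4$, where $q$ is the number of the state and $a_1,a_2$ are the stacks. A top bit 0 corresponds to $[0,\frac13]$ and a top bit 1 to $[\frac23,1]$. Hence the rules $j\in\mathcal R$ apply on disjoint compact rational boxes $R_j$. Popping is $a\mapsto3a-2\sigma$, pushing is its inverse, and a change of state is a translation. Each successor is therefore an invertible rational linear map of $\xi$.

Add an unmarked preliminary state. It pops both stacks until it pops a 1 from the first, and then enters the initial state. Let $\xi_\omega$ be the configuration in this state with $0^{k_0}1\omega00\cdots$ on the first stack and zeros on the second. The constant $k_0$ is chosen last. As $k_0\to\infty$, $\xi_\omega$ converges uniformly in $\omega$ to the configuration $\xi_\infty$ in the same state with both stacks zero.

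For $\theta\le\frac14$, let $Z(\xi)\in[0,2]$ be the discounted count of marked nodes in the tree rooted at $\xi$. Then $Z(\xi_\omega)=\theta^{k_0+1}Z_\theta(\omega)$ and $Z(\xi_\infty)=0$.

Let $W=\mathbb R\times\mathbb R^{4\times4}\cong\mathbb R^{17}$, with elements $w=(t,V)$. The *code* of $\xi$ is

$$
w(\xi)=(\|\xi\|^2,\ \xi\xi^T).
$$

Codes satisfy $\|V\|=t$ and $V_{11}=1$. In particular, distinct codes are not parallel. If the $i$-th successor of rule $j$ is $\xi\mapsto A\xi$, define the invertible linear map

$$
A_{ji}(t,V)=\big(t-\operatorname{Tr}V+\operatorname{Tr}(AVA^T),\ AVA^T\big).
$$

It sends $w(\xi)$ to $w(A\xi)$. If there is no $i$-th successor, put $A_{ji}=0$. Let $o_j=1$ if rule $j$ is marked and $o_j=0$ otherwise.

For a large integer $C'$, the rational polyhedral cone

$$
P_j=\{w:\ \text{the first column of }V\text{ lies in }\operatorname{cone}(R_j),\ \ \|w\|_\infty\le C'V_{11}\}
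$$

contains all codes with rule $j$. The cones $\pm P_j$ meet pairwise only at 0. By Theorem A.2, there is $\pi_j(w)=\sum_l(a_{jl}^Tw)_+$, with rational $a_{jl}$, that vanishes on $P_j$ and satisfies $\pi_j\ge\operatorname{dist}(\cdot,P_j)$.

Let $X$ be the Banach space of even homogeneous functions on $W$ that are $C^{20}$ on the unit sphere.

**Lemma A.4.** *There are $\theta\in\{\frac14,\frac15,\dots\}$, an integer $K$, and $\phi,\psi\in X$ such that:*

1. *$\phi(w)\le\|V\|-|t|$, and $\phi(w)=0$ when $\|V\|=|t|$.*
2. *$\psi(w(\xi))=Z(\xi)$ for every configuration $\xi$.*
3. *For every rule $j$ and every $w$, with equality on $P_j$,*
$$
\psi(w)-2\phi(w)-o_j(V_{11})_+-\theta\sum_{i=1}^2\psi(A_{ji}w)-K\pi_j(w)\le-\pi_j(w).
$$

**Proof:** All cutoffs below take values in $[0,1]$, are smooth away from 0, and are constant on punctured lines through 0.

Take a cutoff $\chi$ equal to 1 on $\{\|V\|=|t|\}$ and supported where $t\ne0$ and $V\ne0$. Then $\phi=\chi\cdot(\|V\|-|t|)-(1-\chi)\|w\|$ satisfies part 1.

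Take cutoffs $\chi_j$ equal to 1 on $P_j$, with disjoint supports on which $V_{11}\ne0$. The operator $\mathcal L\psi=\sum_j\chi_j\sum_i\psi\circ A_{ji}$ is bounded on $X$, because each $A_{ji}$ is invertible or zero. Choose $\theta$ with $\theta\|\mathcal L\|\le\frac12$, and set

$$
\psi=(I-\theta\mathcal L)^{-1}\Big(2\phi+\sum_jo_j\chi_j|V_{11}|\Big).
$$

The first four terms in part 3 form a Lipschitz function that vanishes on $P_j$. Hence part 3 holds for large $K$.

On codes with rule $j$, we get $\psi=o_j+\theta\sum_i\psi\circ A_{ji}$. This is also the recursion for $Z$. Its bounded solution is unique because $2\theta<1$, which proves part 2. ∎

### A.3 The network of a computation

Let $\mathcal T=\{0,1,2\}\sqcup\mathcal R$. For each $j\in\mathcal T$ take a copy $E_j$ of $W$, and put $E=\bigoplus_jE_j$ and $\mathbb R^d=E\oplus\mathbb R^8$. Denote the eight extra basis vectors by $e'$, $e''$ and $e_F$, where $F=(i,y_F)$ ranges over $\{0,1,2\}\times\{\pm1\}$. Set $s_j=1$ for $j\in\{0,1,2\}$ and $s_j=-1$ for $j\in\mathcal R$.

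Let $\gamma\ge\frac12$ and $\eta>0$ be rationals with $\gamma^2+\eta^2=1$. We will fix a small $\eta$ in A.4. Define $\iota_j(t,V)=(\gamma t,\eta V)\in E_j$. Write the $E$-component of $u\in\mathbb R^d$ as $\sum_j\iota_jw_j$. Define $h_j\in E_j$ by $h_j^T\iota_j(t,V)=t$, and put

$$
h=2e''+\sum_jh_j,\qquad \Gamma=\{u\ne0:\ h^Tu=\|u\|\}.
$$

All our neurons will lie on the round cone $\Gamma$, where the regularizer is linear. Concavity of the square root gives

$$
\|\iota_jw\|\ge|t|+\eta^2(\|V\|-|t|)\ge|t|+\eta^2\phi(w). \tag{3}
$$

Equality holds throughout exactly when $\|V\|=|t|$. Also, $\iota_jw\in\Gamma$ exactly when $\|V\|=t>0$. For unit vectors $b,u\in\Gamma$,

$$
(b-h)^Tu=b^Tu-1\le0,\quad\text{with equality only if }u=b. \tag{4}
$$

Define linear maps from $\mathbb R^d$ onto $W$ by

$$
\Pi_0u=\sum_{j\in\mathcal T}w_j,\qquad \Pi_iu=w_i+\theta\sum_{j\in\mathcal R}A_{ji}w_j\quad(i=1,2).
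$$

For $F=(i,y_F)$, let $L_F=\mathbb Re_F+\operatorname{range}\Pi_i^T$.

The possibly infinite network $f_\omega$ has the following neurons. A neuron in $E_j$ has sign $s_j$.

- There is one *source* neuron $u_\omega=\iota_0w(\xi_\omega)$.
- Each node of the tree rooted at $\xi_\omega$, with depth $k$, configuration $\xi$ and rule $j$, has a *rule* neuron $\theta^k\iota_jw(\xi)$.
- If that node is an $i$-th child, it also has a *relay* neuron $\theta^k\iota_iw(\xi)$.

The sum of their norms, and hence the Lipschitz constant of $f_\omega$, is bounded uniformly in $\omega$ and $k_0$.

Under $\Pi_0$, each rule neuron has the same image as the source or relay neuron of its node. Under $\Pi_i$ for $i=1,2$, it has the same image as the relay neuron of its $i$-th child, and all remaining images are zero. The paired neurons have opposite signs, so

$$
f_\omega=0\quad\text{on every }L_F. \tag{5}
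$$

We next build a network that draws the adversary toward $L_F$. Apply Lemma B.2 to the pairs $(e_F,L_F)$, with zero linear terms and neurons in $\{u\in\Gamma:u^Te'>0\}$. Its hypotheses hold because $L_F^\perp$ contains $e''$ and $e''+\sqrt3e'$. They remain true for all $\gamma\in[\frac12,1]$ and with any 17-dimensional subspaces of $E$ in place of the ranges of $\Pi_i^T$. These data form a compact family.

After scaling, we obtain a finite network $G_1$ with rational neuron directions, and a rational $\rho_0\in(0,\frac1{10}]$ *independent of $\eta$*, such that

$$
y_FG_1(z)\ge\operatorname{dist}(z,L_F)\ \text{ on }B(e_F,\rho_0),\quad\text{with equality when }z\in L_F. \tag{6}
$$

Each neuron of $G_1$ is either orthogonal to $L_F$ or has no kink in this ball.

Finally, $u^\circ=e''-2^{-1/2}\sum_Fe_F$ lies on $\Gamma$, and $u^{\circ T}z<0$ on all six balls $B(e_F,\rho_0)$. Fix a connected open neighborhood $U$ of $u^\circ$ in $\Gamma\setminus E$ whose members share this property. Call $z$ *admissible* if $z^Tu$ takes both signs for $u\in U$. This is an open condition on the direction of $z$. Every nonzero $z\in E+\mathbb Re'$ is admissible, since it is orthogonal to $u^\circ$ and not parallel to the normal $h-u^\circ/2$ of $\Gamma$ there.

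### A.4 Lower bound: construction of the certificate

**Step 1: discs and penalties.** Put $\psi_0=\phi-\psi$ and $\psi_1=\psi_2=\psi$. There are an integer $R$ and centrally symmetric probability measures $\mu_F$, each with support $\{\zeta\in W:\|\zeta\|\le R\}$, such that

$$
\psi_i(w)=\int(w^T\zeta)_+\,d\big(\mu_{(i,1)}-\mu_{(i,-1)}\big)(\zeta).
$$

To construct them, take the density $g$ of $\psi_i$ from Theorem A.1. Add the uniform measure on the unit ball to both the positive and the negative part of $2g\,d\zeta$. Choose $R$ strictly larger than all resulting masses. Dilate the measures by $R$, divide them by $R$, and put the missing mass at 0.

Let $\nu_F$ be the law of $z_F+\eta^2\Pi_i^T\zeta$ for $\zeta\sim\mu_F$, where $z_F=C_0\eta e_F$. Give it label $y_F$, and call its support a *disc*. We have $\|\Pi_i\|=O(1/\eta)$. So an integer $C_0$ independent of $\eta$ ensures that the disc lies in $L_F\cap B(z_F,\rho)$, where $\rho=C_0\eta\rho_0$.

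The function

$$
u\mapsto\eta^2\sum_{j\in\mathcal R}\big(K\pi_j(w_j)+o_j((V_j)_{11})_+\big),\qquad w_j=(t_j,V_j),
$$

is the contribution of finitely many rational *penalty atoms* in $E\setminus\{0\}$. They have label $+1$ and norm $O(\eta)$. Add to them generic rational multiples of $e'$, of size at most $\eta$. This makes them pairwise nonparallel and does not change their contribution on $E$.

Let $\bar z$ be the signed barycenter of the discs and penalty atoms. It is rational and of size $O(\eta)$. Add the two *idle atoms* $(-h-\bar z,+1)$ and $(-h,-1)$. Together they contribute at most $|\bar z^Tu|$ in absolute value. The total contribution $\Phi_1$ is even and satisfies $|\Phi_1(u)|=O(\eta)\|u\|$. Fix $\eta$ so that $|\Phi_1(u)|\le\frac14\|u\|$ and $\|\bar z\|\le\frac14$.

Let $u=\iota_jw$ with $t\ge\frac12\|u\|$. The idle atoms contribute nothing at $u$, and $u^Tz_F=0$. Thus $\Phi_1(u)/\eta^2$ equals

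- $\phi(w)-\psi(w)$ for $j=0$,
- $\phi(w)$ for $j=1,2$,
- $\phi(w)-\psi(w)+\theta\sum_i\psi(A_{ji}w)+K\pi_j(w)+o_j(V_{11})_+$ for $j\in\mathcal R$.

Put $P_1=P_2=W$ and $\pi_1=\pi_2=0$. Lemma A.4 and (3) give

$$
s_j\Phi_1(u)+h^Tu\le\|u\|-\eta^2\pi_j(w)\quad(j\ne0), \tag{7}
$$

$$
\Phi_1(\iota_0w(\xi))=-\eta^2Z(\xi). \tag{8}
$$

For $j\ne0$, it follows that $s_j\Phi_1(u)+|h^Tu|\le\|u\|$ on all of $E_j$. The case $|t|<\frac12\|u\|$ follows from $|\Phi_1(u)|\le\frac14\|u\|$, and negative $t$ follows from evenness. For $u\ne0$, equality holds exactly when $u$ or $-u$ lies in $\Gamma\cap\iota_jP_j$.

**Step 2: making rule and relay neurons tight.** For $j\in\mathcal T$, let $Y_j$ be the set of unit vectors in $\pm\Gamma\cap E_j$. Apply Lemma B.1 to $\Phi_1$ and the subspaces $E_j$, $j\ne0$, with signs $s_j$, $c_j=h_j$ and $x_j=\sum_{i\ne j}h_i$. Step 1 verifies hypotheses (a) and (b), and (c) is immediate.

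We obtain an even $\Phi_2$ with $|\Phi_2(u)|\le\|u\|$. Equality at $u\ne0$ holds exactly on the sets $\pm(\Gamma\cap\iota_jP_j)$, $j\ne0$, where $\Phi_2$ has sign $s_j$. Near $Y_0$ we have $\Phi_2=\Phi_1$.

Call the new atoms, together with the penalty atoms, the *main atoms*. By part 3 of Lemma B.1, we may take all of them admissible and pairwise nonparallel.

**Step 3: guiding the adversary.** For each main atom $(z,y)$, choose a standard basis vector $n_z$ with $n_z^Tz\ne0$. By admissibility, $z^\perp$ meets both $U$ and $\{u:h^Tu>\|u\|\}$. Apply Lemma B.2 to the pairs $(z,\mathbb Rz)$. It gives a finite network $G_2$, with rational neuron directions in $U$, such that for small $\Delta$,

$$
yG_2(z+\Delta)-yG_2(z)=\sum_b|b^T\Delta|+n_z^T\Delta .
$$

Here $b$ runs over a basis of $z^\perp$. On the half-space $n_z^T\Delta\ge0$, the right side is at least a positive multiple of $\|\Delta\|$. Also, $G_2$ vanishes on the balls $B(z_F,\rho)$.

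Let $G=K_1G_1+K_2G_2$ and $f^\star=f_\omega+G$. Choose $K_1$ larger than the uniform Lipschitz bound on $f_\omega$, and then choose $K_2$ large. By (5), (6) and homogeneity, for all $\omega$ and $k_0$,

$$
y_Ff^\star\ge0\text{ on }B(z_F,\rho),\quad\text{with equality on the disc}, \tag{9}
$$

$$
yf^\star(z+\Delta)\ge yf^\star(z)\quad\text{if }n_z^T\Delta\ge0\text{ and }\|\Delta\|\le r_0. \tag{10}
$$

In (10), $(z,y)$ is any main atom and $r_0>0$ is a constant.

Merge equal directions and drop zero coefficients to write $G=\sum_{b\in\mathcal B}s_ba_b(b^Tz)_+$ with $a_b>0$. The *guide neurons* $b\in\mathcal B$ are distinct unit vectors in $\Gamma\setminus E$. They are rational, since rational vectors on $\Gamma$ have rational norm. Each guide neuron is affine on each disc, so its integral against $\nu_F$ is $(b^Tz_F)_+$. Hence $\Phi_2(b)$ is rational.

**Step 4: making guide neurons tight.** Let $\mathcal N$ be the union of $\mathcal B$ and the unit vectors of $\Gamma\cap E_j$, $j\ne0$. This set is compact. Let $v_\infty$ be the unit vector along $\iota_0w(\xi_\infty)$, with sign $+1$. By (8), $\Phi_2(v_\infty)=0$.

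Apply Lemma B.1 to $\Phi_2$ and the lines $\mathbb Rb$, $b\in\mathcal B\cup\{v_\infty\}$. Use the compact sets $\{\pm b\}$ and

$$
c_b=(1-s_b\Phi_2(b))\,b,\qquad x_b=b-h.
$$

The role of $Y_0$ is now played by $\bigcup_{j\ne0}Y_j$. Hypothesis (b) holds by evenness, and (c) follows from (4) and $|\Phi_2(b)|<1$.

The result $\Phi_3$ is even. It keeps the old equality cases and gains exactly the cases $\Phi_3(\pm b)=s_b$. Call the atoms added for $b$ its *pins*. By (4), we may require that each pin of $b$ has strictly negative inner product with every other member of $\mathcal N\cup\{v_\infty\}$.

**Step 5: inserting the input.** Let $v=u_\omega/\|u_\omega\|$, a rational vector, and let $P_v$ be the orthogonal projection onto $v^\perp$. In the spike (12) that Step 4 added for $v_\infty$, replace the vector $c=v_\infty$ by $v$ and each $x_{ja}$ by $P_vx_{ja}$. Its atoms become the pins of $v$.

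By (4), we can fix a small rational $\delta>0$ such that $x_\star=(1+\delta)v_\infty-h$ has negative inner product with all of $\mathcal N$. Note that $x_\star^Tv_\infty=\delta$. Put

$$
\epsilon=\frac{\eta^2Z(\xi_\omega)}{x_\star^Tu_\omega}.
$$

Add the term $\epsilon(x_\star^Tu)_+$ to the certificate, and move the positive idle atom by $-\epsilon x_\star$. The result $\Phi_\omega$ is still even. As $k_0\to\infty$, we have $v\to v_\infty$ and $\epsilon\to0$, uniformly in $\omega$.

**Claim.** *For large $k_0$, $|\Phi_\omega(u)|\le\|u\|$ for all $u$. Up to negation and scaling, the nonzero equality cases are exactly $v$ with sign $+1$, each $b\in\mathcal B$ with sign $s_b$, and $\Gamma\cap\iota_jP_j$ with sign $s_j$ for $j\ne0$.*

**Proof:** Work on the unit sphere. Let $\Lambda$ be the Lipschitz constant of $\Phi_2$ used in Step 4. On a fixed small neighborhood $O$ of $v_\infty$, part 2 of Lemma B.1 gives, for large $k_0$,

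$$
\Phi_\omega(u)=\big[\Phi_2(u)+\epsilon(x_\star^Tu)_+\big]+v^Tu-Q(P_vu),\qquad Q(P_vu)\ge(\Lambda+1)\|P_vu\|.
$$

By (8), the bracket vanishes on the ray through $v$. It is $(\Lambda+\frac12)$-Lipschitz for large $k_0$. Therefore $\Phi_\omega(v)=1$, and

$$
0<\Phi_\omega(u)\le1-\tfrac12\|P_vu\|\quad\text{on }O. \tag{11}
$$

Evenness handles $-O$. On a fixed neighborhood of $\pm\mathcal N$ we have $\Phi_\omega=\Phi_3$. On the rest of the sphere, $|\Phi_3|$ is bounded away from 1 and $\Phi_\omega\to\Phi_3$ uniformly. ∎

### A.5 Upper bound: placing the balls

Let $r=\rho/k_1$ for a large integer $k_1$. For a vector $b$, let $\Delta_b$ maximize $b^T\Delta$ over $\|\Delta\|_p\le1$. If $b$ is a rational unit vector and $p\in\{1,2,\infty\}$, a rational choice is computable in polynomial time. We create the following examples.

1. **Discs.** For each $F$, take $k_1$ copies of $(z_F/k_1,y_F)$. Give each the image of $\nu_F$ under $z\mapsto z/k_1$. Their total contribution equals that of $\nu_F$. By (9), each measure is supported on minimizers of $y_Ff^\star$ in its ball.
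2. **Main atoms.** For $(z,y)$, take the example $(z+rn_z,y)$. Its ball contains $z$ and lies in $\{z':n_z^T(z'-z)\ge0\}$. For small $r$, (10) shows that $z$ minimizes $yf^\star$ there.
3. **Idle atoms.** Take the examples $(-h-\bar z,+1)$ and $(-h,-1)$. For small $r$, every neuron on $\Gamma$ vanishes on both balls, so $f^\star=0$ there. For large $k_0$, the moved idle atom remains in its ball.
4. **Pins.** For a pin $(z,y)$ of $b\in\mathcal B\cup\{v\}$, take the example $(z+rys_b\Delta_b,y)$, where $s_v=1$. For small $r$, the only neuron of $f^\star$ that can be active on this ball is the one along $b$. So $yf^\star(z')$ is a nondecreasing function of $ys_bb^Tz'$, and $z$ minimizes it on the ball.

Next choose an integer $C\ge3$ that bounds $|f^\star|$ on all these balls. Put

$$
z_\star=\frac{Cx_\star}{x_\star^Tu_\omega},\qquad\lambda=\frac{\eta^2Z(\xi_\omega)}{C}<1.
$$

5. **The last example** is $(z_\star+r\Delta_v,+1)$, with mass $\lambda$ at $z_\star$. It contributes the term $\epsilon(x_\star^Tu)_+$. For large $C$, only the source neuron is active on its ball. The minimum of $f^\star/C$ on the ball is then 1, attained at $z_\star$.

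The choices of $r$ and $C$ are uniform over all $\xi_\omega$ in a small fixed neighborhood of $\xi_\infty$. We may therefore fix $k_0$ after them.

The number $n$ of examples does not depend on $\omega$. Only the pins of $v$ and the last example vary with $\omega$, and they are computable in polynomial time. The measures above produce exactly $\Phi_\omega$.

Now apply (2) to $f^\star/C$. On the balls of types 1–4, this network is at most 1 in absolute value, and the measures are supported on worst-case points. Their brackets vanish. The last example has zero loss and $f^\star(z_\star)/C=1$, so its bracket vanishes too. All neuron brackets vanish by the Claim. Hence

$$
n\,\mathrm{OPT}=n-1+\lambda .
$$

This is part 1 of Theorem 3.1, with $\kappa=\eta^2\theta^{k_0+1}/(Cn)$.

### A.6 Every minimizer contains the computation

If $T(\omega)<\infty$, the neurons of $f^\star$ lie on finitely many rays. Merging them turns $f^\star/C$ into a finite minimizer.

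Conversely, let $f$ be a finite minimizer, with zero neurons removed. Every bracket in (2) vanishes, so each neuron is an equality case of the Claim, with the sign stated there.

First we move all neurons onto $\Gamma$. Replace each neuron $u\in-\Gamma$ by $-u$, using $(u^Tz)_+=(-u^Tz)_++u^Tz$. This writes $f$ as a network with neurons on $\Gamma$, plus a linear function. On $B(-h,r)$, only the linear function remains. The bracket of this example vanishes, so that function has a maximum at the center of the ball. It is therefore zero.

Next, $f(z_\star)\ge1$. Otherwise the last bracket would be at least $(1-\lambda)(1-f(z_\star))>0$. Every direction in $\mathcal N$ is inactive at $z_\star$, so $f$ has a positive neuron along $u_\omega$.

The brackets of type 1 show that $f$ is constant on each disc. Guide neurons are affine there. Hence, for $i=0,1,2$, the function

$$
\zeta\mapsto\sum_{\text{neurons }(s,u)\text{ of }f,\ u\in E}s\,\big((\Pi_iu)^T\zeta\big)_+
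$$

is affine near 0. Kinks on different hyperplanes cannot cancel. So every neuron $u\in E$ with $\Pi_iu\ne0$ has a partner $u'\in E$ of the opposite sign, with $\Pi_iu'$ parallel to $\Pi_iu$.

Suppose that $f$ has a positive neuron in $E$ whose image under $\Pi_0$ is parallel to $w(\xi)$. Its partner under $\Pi_0$ is negative, so it lies in $\iota_jP_j$ for some rule $j$. The cones $\pm P_j$ meet only at 0, so $j$ is the rule of $\xi$, and the partner is parallel to $\iota_jw(\xi)$.

If $\xi$ has an $i$-th successor $\xi'$, then the image of this rule neuron under $\Pi_i$ is parallel to $w(\xi')$. Its positive partner under $\Pi_i$ must lie in $E_i$, because $\Pi_i$ vanishes on the other two positive blocks. The image of that partner under $\Pi_0$ is again parallel to $w(\xi')$.

By induction from the source, $f$ has a rule neuron for every reachable configuration. Distinct codes are not parallel, so these neurons are distinct. Thus the width is at least $T(\omega)$, which proves part 2. ∎

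## Appendix B: Proofs of Useful Lemmas

### B.1 Raising a certificate along subspaces

**Lemma B.1.** *Let $\Phi$ be homogeneous and $\Lambda$-Lipschitz on $\mathbb R^d$. Let $E_1,\dots,E_k$ be rational subspaces of codimension at least two that meet pairwise only at 0. Let $c_j\in E_j$ be rational, $x_j\in E_j^\perp\setminus\{0\}$, and $s_j=\pm1$. Let $Y_0,\dots,Y_k$ be compact sets of unit vectors with $Y_j\subset E_j$ for $j\ge1$. Suppose that on the unit sphere:*

- *(a) $|\Phi|\le1$, strictly outside $Y_0$;*
- *(b) $s_j\Phi(u)+|c_j^Tu|\le1$ on $E_j$, strictly outside $Y_j$;*
- *(c) $c_j^Tu\ne0$ on $Y_j$, and $x_j^Tu\ne0$ on $Y_i$ for all $i\ne j$.*

*Then there are integers $M,N$ and rational $x_{ja}\in E_j^\perp$ such that the spikes*

$$
S_j(u)=\frac1N\sum_{a=1}^N\big(|c_j^Tu|-M|x_{ja}^Tu|\big)_+ \tag{12}
$$

*have the following properties.*

1. *$\Phi'=\Phi+\sum_js_jS_j$ satisfies $|\Phi'|\le1$ on the unit sphere, strictly outside $\bigcup_iY_i$.*
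2. *$S_j$ vanishes near $Y_i$ for $i\ne j$. Near $Y_j$, every term of (12) is positive and $S_j(u)=|c_j^Tu|-Q_j(u)$. Here $Q_j(u)=\frac MN\sum_a|x_{ja}^Tu|$ satisfies $Q_j(u)\ge(\Lambda+2)\operatorname{dist}(u,E_j)$ for all $u$.*
3. *$s_jS_j$ is the contribution of $3N$ rational atoms. Their directions can be taken arbitrarily close to that of $x_j$. All atoms can be taken pairwise nonparallel and outside any given finite set of lines.*

**Proof:** Work on the unit sphere, and write $d_j(u)=\operatorname{dist}(u,E_j)$. By (c), there are $\delta>0$ and open neighborhoods $O_i$ of $Y_i$ such that:

- $|x_j^Tu|>2\delta$ on $O_i$ for $i\ne j$;
- for $j\ge1$, $O_j$ misses $Y_0$, and $|c_j^Tu|\ge2(\Lambda+2)d_j(u)$ on $O_j$.

Let $Y$ be the compact complement of $\bigcup_iO_i$. By (a), (b) and compactness, there is $\tau>0$ such that, on $Y$,

$$
|\Phi|\le1-\tau,\qquad s_j\Phi(u)+|c_j^Tu|\le1-\tau\ \text{ whenever }d_j(u)\le\tau .
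$$

Decrease $\tau$ so that no unit vector is within $\tau$ of two of the subspaces. Choose $N\ge2d$ with $\frac dN\sum_j\|c_j\|<\tau$.

Choose generic rational $x_{ja}\in E_j^\perp$ within $\delta$ of $x_j$, so that any $\dim E_j^\perp$ of them form a basis. Then there is $\sigma>0$ such that, for all $u$ and $j$, fewer than $d$ indices $a$ have $|x_{ja}^Tu|<\sigma d_j(u)$. Take $M$ with $M\sigma\ge2(\Lambda+2)$ and $M\min\{\delta,\sigma\tau\}\ge\max_j\|c_j\|$.

Now $S_j=0$ on $O_i$ for $i\ne j$, and $Q_j\ge\frac12M\sigma d_j$. This gives part 2. For part 1 we consider three regions.

On $O_0$, we have $\Phi'=\Phi$.

On $O_j$ with $j\ge1$, at least half the terms of (12) are at most $|c_j^Tu|-2(\Lambda+2)d_j(u)$. With $\bar u$ the projection of $u$ onto $E_j$, this gives

$$
-1<s_j\Phi(u)\le s_j\Phi'(u)\le s_j\Phi(\bar u)+|c_j^T\bar u|-2d_j(u)\le1 .
$$

By (b), the last inequality is strict unless $u\in Y_j$.

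On $Y$, a spike with $d_j(u)>\tau$ has fewer than $d$ nonzero terms, so it is at most $\frac dN\|c_j\|$. At most one spike has $d_j(u)\le\tau$. For that spike, $|\Phi+s_jS_j|\le1-\tau$, because $0\le S_j(u)\le|c_j^Tu|$. Hence $|\Phi'|<1$ on $Y$.

For part 3, use the identity $(|c|-|x|)_+=(x+c)_++(x-c)_+-(2x)_+$. The atoms are $((Mx_{ja}\pm c_j)/N,\,s_j)$ and $(2Mx_{ja}/N,\,-s_j)$. Since $c_j\ne0$ is orthogonal to $x_{ja}$, they have the stated properties for small $\delta$, generic $x_{ja}$ and large $M$. ∎

### B.2 Prescribing a network near finitely many points

**Lemma B.2.** *Let $\|h\|>1$ and $\Gamma=\{u\ne0:h^Tu=\|u\|\}$. Let $U$ be the intersection of $\Gamma$ with an open set $U'$. Let $L_1,\dots,L_k$ be subspaces of codimension at least five, and let $z_i\in L_i\setminus\{0\}$ lie in no other $L_{i'}$. Suppose that each $L_i^\perp$ meets both $U$ and $\{u:h^Tu>\|u\|\}$.*

*Then there are $\rho_0>0$, bases $\mathcal B_i\subset U$ of $L_i^\perp$, and a finite set $\mathcal B_0\subset U$ with the following properties. For $i\ge1$, no $b\in\bigcup_{i'\ne i}\mathcal B_{i'}$ has a kink in $B(z_i,\rho_0)$. For any signs $y_i$ and vectors $n_i$, some linear combination $G$ of the functions $(b^Tz)_+$, $b\in\bigcup_{i\ge0}\mathcal B_i$, satisfies*

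$$
y_iG(z)=\sum_{b\in\mathcal B_i}|b^Tz|+n_i^Tz\quad\text{on }B(z_i,\rho_0),\qquad i=1,\dots,k.
$$

*If $h$ and the $L_i$ are rational, the vectors $b$ can be rational. If $(h,L_1,\dots,L_k)$ ranges over a compact family satisfying the hypotheses, with $U'$ and the $z_i$ fixed, then one $\rho_0$ serves the whole family.*

**Proof:** The section $\Gamma\cap L_i^\perp$ is a round cone in $L_i^\perp$. Each of its nonempty relatively open subsets spans $L_i^\perp$. For $i'\ne i$, the form $z_{i'}^Tu$ is not identically zero on $L_i^\perp$. So we can choose a basis $\mathcal B_i\subset U$ on which all these forms are nonzero.

Let $U_0$ consist of the $u\in U$ with $u^Tz_i\ne0$ for all $i$. We claim that the vectors

$$
\big(\mathbf 1[u^Tz_i>0]\,u\big)_{i=1}^k,\qquad u\in U_0, \tag{13}
$$

span $(\mathbb R^d)^k$. Suppose that $\sum_i\mathbf 1[u^Tz_i>0]\,g_i^Tu=0$ on $U_0$. Fix $i$ and $b\in\mathcal B_i$. The hyperplane $z_i^\perp$ meets the interior of the convex cone bounded by $\Gamma$, so it crosses $\Gamma$ transversally at $b$. Near $b$, there are open pieces of $\Gamma$ on both sides of this hyperplane, and all other indicators agree on the two pieces. Each piece spans $\mathbb R^d$, so the vector $\sum_{i'}\mathbf 1[u^Tz_{i'}>0]\,g_{i'}$ vanishes on both. Subtracting gives $g_i=0$, which proves the claim.

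Choose a finite $\mathcal B_0\subset U_0$ whose vectors (13) span. Choose $\rho_0$ small enough for the condition on kinks. Since $2(a)_+=|a|+a$, the network $\sum_i2y_i\sum_{b\in\mathcal B_i}(b^Tz)_+$ has the required form on each ball, up to a linear function. A combination of the neurons in $\mathcal B_0$ corrects all these linear functions at once.

The basis, spanning and kink conditions are open. For rational data, Theorem A.3 makes rational points dense in $\Gamma$ and in each $\Gamma\cap L_i^\perp$. So the vectors can be made rational without changing $\rho_0$.

Finally, $L_i^\perp$ meets $\Gamma$ transversally, so the vectors $b$ can be moved continuously with $(h,L_1,\dots,L_k)$. The same radius therefore works in a neighborhood of the data. A finite cover gives one radius for a compact family. ∎

## Appendix C: The Width of Approximate Minimizers

We prove part 2 of Theorem 4.2. Take a machine with one state and no marked rules. Its two successors restore the popped bits and then push 0 or 1, respectively, on the first stack. Fix an input $\omega$ and its dataset from Appendix A. Then $Z=0$ and $n\,\mathrm{OPT}=n-1$. Given a narrow network, we will perturb the certificate at a configuration that the network misses.

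**The certificate falls off linearly.** Let $\Sigma$ be the union of the cones $\pm\iota_jP_j$, $j\ne0$, and the lines through $v$ and the guide neurons. By (7), (11) and part 2 of Lemma B.1, there is $c_0>0$ such that

$$
1-|\Phi_\omega(u)|\ge c_0\operatorname{dist}(u,\Sigma) \tag{14}
$$

for unit $u$ near the set where $|\Phi_\omega|=1$. Outside any neighborhood of that set, the left side is bounded below by compactness.

**A missed configuration.** At depth $k_0+1+k$ there are $2^k$ configurations, whose first stacks differ by at least $3^{-k}$. The lines through their codes make angles $\Omega(3^{-k})$ with one another. So there are nonnegative bumps $\chi_\xi\in X$, one for each of them, with disjoint supports on the sphere, $\chi_\xi(w(\xi))=1$, and $\|\chi_\xi\|_X\le C_1^k$ for a constant $C_1$.

Let $f$ have width $m$. Take the least $k$ with $2^k>(m+|\mathcal B|)|\mathcal R|$. One of the bumps, say $\chi$, vanishes at every block $w_j$, $j\in\mathcal R$, of every neuron of $f$ and every guide neuron. Put $\varphi=(I-\theta\mathcal L)^{-1}\chi$. The operator $\mathcal L$ preserves nonnegativity, so

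$$
\|\varphi\|_X\le2C_1^k,\qquad\varphi(w(\xi_\omega))\ge\theta^{k_0+1+k}.
$$

**A perturbed certificate.** Let $\tau=\tau_0C_1^{-k}$ for a small constant $\tau_0$. Keep the dataset, but change its measures in two ways. Replace $\psi$ by $\psi+\tau\varphi$ in the definition of the disc measures. Replace $Z(\xi_\omega)$ by $\tau\varphi(w(\xi_\omega))$ in the definitions of $\epsilon$ and $\lambda$. Call the new certificate $\Phi'$ and the new mass of the last example $\lambda'$.

The map $\psi\mapsto g$ in Theorem A.1 is bounded from $X$ to the continuous functions, by the closed graph theorem. So the disc measures change by $O(\tau_0)$ in total variation. For small $\tau_0$ they are still probability measures with the same $R$, the idle atom stays in its ball, and $\lambda'\le1$.

Consider the even function

$$
D(u)=\Phi'(u)-\Phi_\omega(u)+\eta^2\tau\sum_{j\in\mathcal R}\chi(w_j).
$$

It is $O(\tau_0)$ on the unit sphere and $O(\tau_0)$-Lipschitz near $\pm\Gamma$. It also vanishes on the part of $\Sigma$ near the set where $|\Phi_\omega|=1$:

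- On relay blocks, the changes in $\psi_0$ and $\psi_i$ cancel.
- On rule cones, $\varphi-\theta\mathcal L\varphi=\chi$.
- At $v$, the new $\epsilon$ cancels the change in $\psi_0$.
- At guide neurons, the disc integrals are unchanged and $\chi$ vanishes on the blocks.

By (14), a small enough constant $\tau_0$ gives $|\Phi_\omega(u)+D(u)|\le\|u\|$ for all $u$. At each neuron of $f$ we have $\Phi_\omega+D=\Phi'$, by the choice of $\chi$. So every bracket in (2) is nonnegative for $f$ and the new measures. Hence

$$
n\big(J(f)-\mathrm{OPT}\big)\ge\lambda'\ge\frac{\eta^2\tau_0\theta^{k_0+1}}{C}\Big(\frac{\theta}{C_1}\Big)^k .
$$

Since $2^k=O(m)$, this gives $J(f)\ge\mathrm{OPT}+c\,m^{-a}$ for constants $a,c>0$. ∎
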